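# Two non-Gaussian layers are universal for bosonic unitaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of single-mode gates between Gaussian unitaries can be learned with polynomially many queries when the input Gaussian is passive, whereas a general bosonic unitary cannot. It is natural to expect a hierarchy between these extremes, graded by the number of non-Gaussian layers. We show that this hierarchy collapses at its second level. Every $m$-mode unitary is approximated, to any accuracy in the energy-constrained diamond norm, by two layers of single-mode gates interleaved with three Gaussian unitaries. No ancillary mode, measurement or feed-forward is used, and one layer does not suffice. For given input and output energies, only two gates of the circuit depend on the target. Alternatively, all the non-Gaussian gates can be copies of one fixed generic gate. This is a quantum counterpart of the Kolmogorov–Arnold theorem. The construction needs very large intermediate energies, but efficient learning fails without them too. With passive optics and gates that increase the energy by at most a constant factor, two layers already require $(cE)^{m/8}$ forward queries at energy $E$ per mode.

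---

Which continuous-variable processes can be characterized at a reasonable cost? Gaussian unitaries can [1]. Building on results for states [2,3], Zhao and Zhuang [4] gave protocols with polynomially many queries for two non-Gaussian families. The first consists of $t$-doped Gaussian unitaries with constant $t$. The second consists of the Gaussian-entanglable unitaries $U_S(\bigotimes_jW_j)U_O$, in which a full layer of arbitrary single-mode gates lies between a passive and a general Gaussian unitary. They also showed that a general unitary needs $\Omega(E^{2m})$ queries, and attributed the difference to irreducible mixing of non-Gaussianity with entanglement.

This leaves open how much mixing it takes to pass from the structured case to the general one. The natural measure is the number of non-Gaussian layers, which is also the depth of a continuous-variable quantum neural network [5]. The standard universality theorems [6,7] place no uniform bound on it. For qubits, constant-depth results have recently been obtained by adding space. Nehoran, Slote and Yuen implement every $n$-qubit unitary in constant depth with unbounded fan-out and $2^{O(n)}$ ancillas, by a construction that has a bosonic interpretation [8] (see also [9]). Grewal and Parham collapse the magic hierarchy to a constant level using polynomially many ancillas [10]. Neither result concerns circuits that act only on the systems they transform, as those of Ref. [4] do.

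Here we determine the exact number of layers in this setting. Two layers on $m$ modes are dense in the whole $m$-mode unitary group, and one layer is not. The Kolmogorov–Arnold theorem [11] similarly builds every continuous function from two layers of univariate functions and addition. In the quantum problem every step must also be invertible, and there is nowhere to leave intermediate results. We then show that efficient learning ends at the same place, even when all internal energies are small. A single gate appended to a Gaussian-entanglable unitary raises the query complexity to $E^{\Omega(m)}$.

The main tool is a way for $m$ parties to apply an arbitrary joint unitary in one round of interaction, using a GHZ state that is returned intact. General one-round protocols are known from position-based cryptography [12,13]. They use pairwise entanglement and leave garbage, and our circuit has no spare modes for either. Our protocol extends Yu's bipartite protocol for controlled unitaries [14] by iterating Kilian's randomization of group products [15] along a triangular array. Storing many registers in one oscillator at the price of energy is a familiar idea; see Ref. [16].

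## I. Results

Let $H_m=\frac12\sum_{j=1}^m(q_j^2+p_j^2)$ and $H=H_1$. We write $\mathcal U$ for the channel of a unitary $U$. The distance $\|\mathcal U-\widetilde{\mathcal U}\|_\diamond^{mE}$ is the supremum of the trace norm of the difference of the outputs, over inputs with $\langle H_m\rangle\le mE$ that may be entangled with a reference. Throughout, $m\ge2$ and $E\ge1$. A *$k$-layer circuit* is an $m$-mode unitary

$$
G_k\Big(\bigotimes_{j=1}^mW_j^{(k)}\Big)G_{k-1}\cdots G_1\Big(\bigotimes_{j=1}^mW_j^{(1)}\Big)G_0,
$$

with Gaussian unitaries $G_i$ and arbitrary single-mode unitaries $W_j^{(i)}$.

### A. One non-Gaussian layer

One-layer circuits include the Gaussian-entanglable unitaries and the extension to an active input layer proposed in Ref. [4]. Their gates range over an infinite-dimensional group, so counting parameters does not show that the class is restricted. It is restricted nonetheless, however much squeezing is allowed.

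**Proposition 1 (One layer is not universal).** *The reflection $I-2|0\rangle\langle0|$ about the $m$-mode vacuum has positive distance, in $\|\cdot\|_\diamond^{mE}$, from the set of one-layer circuits.*

The proof is in Supplemental Note II.

### B. Two non-Gaussian layers

**Theorem 2 (Universality of two layers).** *For every $m$-mode unitary $U$ and every $\epsilon\in(0,1)$, there are a Gaussian unitary $G$, a real symmetric matrix $\Theta$, and single-mode unitaries $W_j,W_j'$ such that*

$$
\widetilde U=G^\dagger\Big(\bigotimes_{j=1}^mW_j'\Big)\,e^{i\boldsymbol q^{\mathsf T}\Theta\boldsymbol q}\,\Big(\bigotimes_{j=1}^mW_j\Big)G
\tag{1}
$$

*satisfies $\|\mathcal U-\widetilde{\mathcal U}\|_\diamond^{mE}\le\epsilon$.*

*Suppose moreover that $U$ ranges over the unitaries that send inputs of energy at most $mE$ to outputs of energy at most $mE'$, where $E'\ge E$. Then everything in Eq. (1) except $W_1$ and $W_1'$ can be chosen independently of $U$. The symplectic matrix of $G$ can be taken to have norm at most $\exp[(mE'/\epsilon)^{O(m)}]$.*

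Thus any bosonic unitary is, up to an arbitrarily small error, a Gaussian unitary followed by two Gaussian-entanglable unitaries. We regard each mode as one party in a distributed computation, and the circuit works as follows.

1. *Creating entanglement.* The Gaussian $G$ makes all modes share many digits of their positions. These digits form a GHZ state that is uncorrelated with the input.
2. *Masking.* The first non-Gaussian layer teleports the input to mode 1, up to a Pauli mask that is distributed among the parties. Each party also computes messages from its part of the mask and the GHZ value.
3. *Exchanging messages.* The quadratic phase broadcasts the messages and deletes all but one copy of each digit of the old GHZ value.
4. *Unmasking.* The second non-Gaussian layer completes the target unitary, erases the remaining copies and reverses the teleportation. The broadcast messages now form a new GHZ state.
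5. *Removing entanglement.* The Gaussian $G^\dagger$ absorbs this GHZ state.

The non-Gaussian gates need not be tailored to the target at all.

**Corollary 3 (One fixed nonlinearity suffices).** *There is a single-mode unitary $W_\star$ such that, for all $m$ and $E$, the circuits*

$$
G_2\,W_\star^{\otimes m}\,G_1\,W_\star^{\otimes m}\,G_0
$$

*with Gaussian $G_0,G_1,G_2$ are dense among $m$-mode unitaries in $\|\cdot\|_\diamond^{mE}$. The gates $W_\star$ with this property include a dense $G_\delta$ subset of the single-mode unitary group in the strong operator topology.*

This parallels the theorem of Maiorov and Pinkus on classical networks with two hidden layers of fixed width [17]. The proof, in Supplemental Note II, borrows their idea of storing many functions in distant parts of one activation.

### C. Learning two-layer circuits

By Theorem 2, the promise of two layers says nothing at finite accuracy unless the internal energy is restricted. One might still hope for a learner whose cost is polynomial in $m$ and in the internal energy, as in Ref. [4]. We rule this out. Call a single-mode isometry $W$ *$C$-tame* if

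$$
\|HW\psi\|\le C\|H\psi\|\qquad\text{for all }\psi\in\operatorname{dom}H .
$$

By operator monotonicity of the square root, this also gives $W^\dagger HW\le CH$. A tame gate therefore increases the first two moments of the energy by at most constant factors.

**Theorem 4 (Two layers are exponentially hard to learn).** *There are absolute constants $c,C,E_0>0$ with the following property. Let $E\ge E_0$, and consider the circuits*

$$
U=U_O^\dagger\,(V\otimes I^{\otimes(m-1)})\,U_O\;W^{\otimes m},
\tag{2}
$$

*where $U_O$ is passive and $V,W$ are $C$-tame unitaries. Suppose that a protocol makes at most $M$ forward queries to any such $U$ and, with probability at least $2/3$, returns a channel within distance $1/2$ of $\mathcal U$ in $\|\cdot\|_\diamond^{mE}$. Then*

$$
M\ge(cE)^{m/8}.
$$

*The protocol may be adaptive and may use quantum memory, controlled queries, arbitrary measurements and probes of unlimited energy.*

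Equation (2) is a product of single-mode gates followed by a 1-doped Gaussian unitary. The two learnable families of Ref. [4] therefore cannot be composed even once. Up to the constant in the exponent, the result is as hard as the lower bound for general unitaries.

## II. Discussion

The non-Gaussian depth hierarchy on $m$ modes has only three levels up to approximation: Gaussian unitaries, one-layer circuits, and everything. In the language of Ref. [4], a second non-Gaussian layer already supplies all the irreducible mixing there is. In particular, consider any process witness that is continuous in the energy-constrained diamond norm. If it vanishes on all two-layer circuits, it vanishes on all unitaries. A lower bound of three or more on approximate non-Gaussian depth must therefore restrict the gates or the internal energy.

Both theorems have limits. Theorem 2 concerns approximation, and its squeezing is doubly exponential in $m$, so it is not a practical compiler. Remark S1 shows that a third layer makes the cost singly exponential. We do not determine the least energy needed for two layers. Corollary 3 concerns generic gates and makes no claim about the Kerr or cubic phase gate.

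Theorem 4 uses the forward-only model and forward energy bounds, as Ref. [4] does. Its proof gives no bound on the energy growth of $W^\dagger$. Whether two layers can be learned efficiently when inverse queries are available, or when the inverse gates are tame too, remains open.

## Methods

We state the three ingredients of Theorem 2 and deduce the theorem from them. They are proved in Supplemental Note I. We then state the main ingredient of Theorem 4, whose proof is in Supplemental Note III.

**Preliminary**

For a positive integer $Q$, let $[Q]=\{0,\dots,Q-1\}$ and

$$
|\mathrm{GHZ}_Q\rangle=Q^{-1/2}\sum_{c\in[Q]}|c\rangle^{\otimes m}.
$$

We write $\phi\approx_\eta\phi'$ for $\|\phi-\phi'\|\le\eta$. A bound of this kind that holds for all unit input vectors is an operator-norm bound, so it persists when a reference system is attached.

For an integer $d\ge1$, put $\Delta=\sqrt{2\pi/d}$. For $a\in[d]$, let $e_a\in L^2(\mathbb R)$ be the normalized indicator function of the interval $\Delta[a-\frac d2,a+1-\frac d2)$. Let $\mathcal K_d$ be the span of the vectors $e_x=e_{x_1}\otimes\cdots\otimes e_{x_m}$ with $x\in[d]^m$.

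**A Gaussian source of GHZ entanglement**

**Lemma 5.** *Let $\eta\in(0,1)$, $w=\lceil4m/\eta^2\rceil$ and $n=d^2w^2$. There is an isometry $\mathsf E:\mathcal K_d\to(\mathbb C^n)^{\otimes m}$ with the following property. For every $Q$, there are a Gaussian unitary $G$ and an isometry $\iota:\mathbb C^n\otimes\mathbb C^Q\to L^2(\mathbb R)$ such that*

$$
G\psi\approx_\eta\iota^{\otimes m}\big(\mathsf E\psi\otimes\mathrm{GHZ}_Q\big)
$$

*for all unit vectors $\psi\in\mathcal K_d$. The symplectic matrix of $G$ has norm polynomial in $m$, $n$ and $Q$.*

It is essential that $n$ does not depend on $Q$, because the amount of entanglement needed in the next step depends on $n$.

**One round of interaction without garbage**

A *digit* is a copy of $\mathbb C^N$ with basis labelled by $[N]$. When $S$ digits are distributed among $m$ parties, a *controlled-phase layer* is a unitary of the form

$$
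Z_\mu|u\rangle=\exp\Big(\frac{2\pi i}{N}\sum_{\{\alpha,\beta\}}\mu_{\alpha\beta}u_\alpha u_\beta\Big)|u\rangle,\qquad u\in[N]^S .
$$

Here $\mu_{\alpha\beta}\in\{0,\pm1\}$, and the sum runs over pairs of digits held by different parties.

**Proposition 6.** *Given $m$, $n$ and $\eta\in(0,1)$, there are an integer $Q$ with $\log Q=O(m^2n^{2m}\log(m/\eta))$ and a controlled-phase layer $Z_\mu$ with the following property. For every unitary $V$ on $(\mathbb C^n)^{\otimes m}$, there are isometries $A_j,B_j$ from $\mathbb C^n\otimes\mathbb C^Q$ into the digits of party $j$ such that*

$$
Z_\mu\Big(\bigotimes_jB_j\Big)(\psi\otimes\mathrm{GHZ}_Q)\approx_\eta\Big(\bigotimes_jA_j\Big)(V\psi\otimes\mathrm{GHZ}_Q)
$$

*for all unit vectors $\psi$. Only $A_1$ and $B_1$ depend on $V$.*

**Controlled-phase layers from one Gaussian unitary**

A Gaussian phase has only one coupling constant for each pair of modes. That constant can address all pairs of digits separately.

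**Lemma 7.** *For every controlled-phase layer $Z_\mu$ and every $\eta>0$, there are a real symmetric matrix $\Theta$ and isometries $F_j$ from the digits of party $j$ into $L^2(\mathbb R)$ such that*

$$
\Big\|e^{i\boldsymbol q^{\mathsf T}\Theta\boldsymbol q}\bigotimes_jF_j-\Big(\bigotimes_jF_j\Big)Z_\mu\Big\|\le\eta .
$$

**Proof of Theorem 2**

We first replace $U$ by a unitary on $\mathcal K_d$. Let $\Pi$ be the projector onto $\mathcal K_d$, and $\Pi_1$ its single-mode factor. Apply the Poincaré–Wirtinger inequality on each of the $d$ intervals and Markov's inequality outside them. This gives

$$
\|(I-\Pi_1)\phi\|^2\le\frac{\Delta^2}{\pi^2}\|p\phi\|^2+\frac4{d^2\Delta^2}\|q\phi\|^2=\frac4{\pi d}\langle\phi|H|\phi\rangle .
$$

Summing over the modes yields

$$
I-\Pi\le\frac{4}{\pi d}H_m .
\tag{3}
$$

In particular, $\Pi\to I$ strongly as $d\to\infty$.

Let $\gamma$ be the supremum of $\max\{\|(I-\Pi)\Psi\|,\|(I-\Pi)U\Psi\|\}$ over purifications $\Psi$ of inputs with energy at most $mE$. Every such $\Psi$ is within $\sqrt{mE/k}$ of its projection onto at most $k$ photons. On that finite-dimensional subspace, $(I-\Pi)U\to0$ in norm. We may therefore choose $d$ so that $\gamma\le\epsilon/20$. Under the output-energy assumption, Eq. (3) allows a choice $d=O(mE'/\epsilon^2)$ that does not depend on $U$.

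Take the polar decomposition $Y=\Pi U\Pi=V_0|Y|$, with $V_0$ unitary on $\mathcal K_d$. Since $(I-|Y|)^2\le I-Y^\dagger Y$, we have

$$
\|(V_0-Y)\Pi\Psi\|\le\|(I-\Pi)U\Pi\Psi\|\le2\gamma .
$$

Also $\|U\Psi-Y\Pi\Psi\|\le2\gamma$. Hence $U\Psi\approx_{4\gamma}V_0\Pi\Psi$.

Now set $\eta=\epsilon/16$. Take $n$ and $\mathsf E$ from Lemma 5, and choose a unitary $V$ with $V\mathsf E=\mathsf EV_0$. Take $Q,Z_\mu,A_j,B_j$ from Proposition 6. For this $Q$, take $G$ and $\iota$ from Lemma 5. Finally, take $\Theta$ and $F_j$ from Lemma 7. An isometry between finite-dimensional subspaces of $L^2(\mathbb R)$ extends to a unitary. So there are single-mode unitaries with

$$
W_j\,\iota=F_jB_j,\qquad W_j'\,F_jA_j=\iota .
$$

For a unit vector $\psi\in\mathcal K_d$, Lemmas 5 and 7 and then Proposition 6 give

$$
\begin{aligned}
e^{i\boldsymbol q^{\mathsf T}\Theta\boldsymbol q}\Big(\bigotimes_jW_j\Big)G\psi
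&\approx_{2\eta}\Big(\bigotimes_jF_j\Big)Z_\mu\Big(\bigotimes_jB_j\Big)(\mathsf E\psi\otimes\mathrm{GHZ}_Q)\\
&\approx_{\eta}\Big(\bigotimes_jF_jA_j\Big)(\mathsf EV_0\psi\otimes\mathrm{GHZ}_Q).
\end{aligned}
$$

The layer $\bigotimes_jW_j'$ sends the last vector to $\iota^{\otimes m}(\mathsf EV_0\psi\otimes\mathrm{GHZ}_Q)$, which is within $\eta$ of $GV_0\psi$ by Lemma 5. Thus $\widetilde U\psi\approx_{4\eta}V_0\psi$.

It follows that $\|\widetilde U\Psi-U\Psi\|\le5\gamma+4\eta\le\epsilon/2$. The trace norm of the difference of the two output states is at most twice this.

Once $d$ is fixed, $U$ enters only through $A_1$ and $B_1$, and hence only through $W_1$ and $W_1'$. Since $n$ is polynomial in $mE'/\epsilon$, the bound on $\log Q$ gives the stated bound on $G$. $\square$

**A tame isometry that hides a quadrature**

Write $|x\rangle$ for the single-mode coherent state with mean $x\in\mathbb R^2$ in the $(q,p)$ plane. For an integer $K\ge2$ and $k=1,\dots,K$, define

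$$
R=12K^2,\qquad u_k=\Big(\cos\frac{\pi k}{2K},\,\sin\frac{\pi k}{2K}\Big),\qquad \ell_k=u_k\cdot(q,p)+R .
$$

**Lemma 8.** *There is an absolute constant $C_1$ such that, for every $K\ge2$, some single-mode isometry $J$ has the following properties.*

*(a) It is $C_1$-tame.*

*(b) It satisfies $\sum_{k=1}^KJ^\dagger e^{-\ell_k}J\le8I$.*

*(c) The vacuum and the coherent states $|{-Ru_k}\rangle$ are images under $J$ of states with energy at most $C_1K^4$.*

*(d) The orthogonal complement of its range has an infinite orthonormal basis contained in $\operatorname{dom}H$.*

By (c), any chosen $\ell_k$ can be brought near zero with a low-energy input. By (b), no input of any energy does this for more than a few values of $k$.

---

# Supplemental information

## Supplemental Note I. Ingredients of the two-layer circuit

### A. Proof of Lemma 5

Put $T=dw^2$ and identify $\mathbb C^n$ with $\mathbb C^d\otimes\mathbb C^T$. Define

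$$
\mathsf Ee_x=\frac1{\sqrt{Tw^{m-1}}}\sum_{t\in[T]}\ \sum_{v_2,\dots,v_m\in[w]}|x_1,t\rangle\otimes\bigotimes_{j=2}^m\big|x_1,\,(t+wx_j+v_j)\bmod T\big\rangle .
$$

Since $wx_j+v_j<dw\le T$, the basis labels determine $(x,t,v)$. So $\mathsf E$ is an isometry.

Let $\iota$ send $|a,t\rangle|c\rangle$ to the indicator function of the unit interval that starts at $(aQ+c)T+t$. Then $\iota^{\otimes m}(\mathsf Ee_x\otimes\mathrm{GHZ}_Q)$ is the normalized indicator of a set $\Omega_x'$. This set is a union of $QTw^{m-1}$ unit cubes, indexed by $(c,t,v)$.

Let $G$ be the Gaussian unitary that implements the affine change of position coordinates

$$
y_1=QT\Big(\frac{q_1}\Delta+\frac d2\Big),\qquad y_j=y_1+w\Big(\frac{q_j}\Delta+\frac d2\Big)\quad(j\ge2).
$$

Both this map and its inverse have coefficients polynomially bounded in $n$ and $Q$. The vector $Ge_x$ is the normalized indicator of

$$
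\Omega_x=\big\{y:\ y_1\in QT[x_1,x_1+1),\ \ y_j-y_1\in w[x_j,x_j+1)\text{ for }j\ge2\big\},
$$

which has the same volume as $\Omega_x'$.

A cube of $\Omega_x'$ lies inside $\Omega_x$ whenever $t\le T-dw$ and all $v_j\ge1$. The fraction of cubes that fail this condition is at most $dw/T+(m-1)/w=m/w$. So $\Omega_x\cap\Omega_x'$ occupies at least a fraction $1-m/w$ of each of the two sets.

The sets $\Omega_x$ are pairwise disjoint, and so are the sets $\Omega_x'$. Each of the two maps in the lemma is therefore within $\sqrt{m/w}$, in operator norm, of the map

$$
e_x\mapsto(QTw^{m-1})^{-1/2}\,\mathbf 1_{\Omega_x\cap\Omega_x'} .
$$

Their distance is at most $2\sqrt{m/w}\le\eta$. $\square$

### B. Proof of Proposition 6

Set $\nu=n^m$, $L=4m+1$, $r=L(L+1)/2$ and $\delta=\eta/(2r)$.

#### 1. A finite substitute for the unitary group

Let $X\subset\mathrm U(\nu)$ be a $\delta$-net in operator norm of the least possible size $N$. A volume estimate gives $2\le N\le(1+2/\delta)^{2\nu^2}$. We claim that for every $g\in\mathrm U(\nu)$ there is a bijection $\lambda_g:X\to X$ with

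$$
\|\lambda_g(c)-gc^{-1}\|\le2\delta\qquad(c\in X).
\tag{S1}
$$

The argument is the classical matching argument behind the construction of invariant means [18]. The map $c\mapsto gc^{-1}$ is an isometry of $\mathrm U(\nu)$ onto itself, so the image $X'$ of $X$ is also a smallest $\delta$-net. For a subset $P\subset X'$, let $P^*$ consist of the points of $X$ within $2\delta$ of $P$. Then $(X'\setminus P)\cup P^*$ is a $\delta$-net, so $|P^*|\ge|P|$. Hall's marriage theorem now gives the bijection. We fix one $\lambda_g$ for each $g$ and identify $X$ with $\mathbb Z_N$.

#### 2. A triangular array

Let $\sigma_1,\dots,\sigma_L\in\mathrm U(\nu)$. Consider an array $c=(c_{k,i})_{1\le i\le k\le L}\in X^r$, with row index $k$ and column index $i$. Using the boundary conventions

$$
c_{k,k+1}=I,\qquad z_{k-1,k}=\sigma_k,
$$

define a second array $z\in X^r$ recursively by

$$
z_{k,i}=\lambda_{\,c_{k,i+1}z_{k-1,i}}(c_{k,i}),\qquad 1\le i\le k\le L .
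\tag{S2}
$$

This construction has three properties.

**(i) Column $i$ of $z$ is a function of $c$ and $\sigma_i$ alone.** Start from $z_{i-1,i}=\sigma_i$ and apply Eq. (S2) for $k=i,\dots,L$.

**(ii) Row $k$ of $c$ is a function of $z$ and $\sigma_k$ alone.** Start from $c_{k,k+1}=I$ and invert Eq. (S2) for $i=k,k-1,\dots,1$. The only boundary value of $z$ that occurs is $z_{k-1,k}=\sigma_k$. In particular, $c\mapsto z$ is a bijection of $X^r$ for every choice of the $\sigma_k$.

**(iii) The product of the $\sigma_k$ splits into a function of $z$ times a function of $c$.** Precisely,

$$
\big\|(z_{L,L}\cdots z_{L,1})(c_{L,1}\cdots c_{1,1})-\sigma_L\cdots\sigma_1\big\|\le\eta .
\tag{S3}
$$

To see this, put $h_k=z_{k,k}\cdots z_{k,1}$ and $h_0=I$. By Eq. (S1), $z_{k,i}$ is within $2\delta$ of $c_{k,i+1}z_{k-1,i}c_{k,i}^{-1}$. The product of these over $i=k,\dots,1$ telescopes to $\sigma_kh_{k-1}c_{k,1}^{-1}$. Hence

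$$
\|h_kc_{k,1}-\sigma_kh_{k-1}\|\le2k\delta .
$$

Applying this for $k=L,\dots,1$ bounds the left side of Eq. (S3) by $\sum_k2k\delta=2r\delta=\eta$.

#### 3. Controlled products in one round

Suppose that each $\sigma_k$ is determined by the basis value of a control register held by one party, whom we call the *owner* of $k$. Suppose also that party 1 holds a target register $\mathbb C^\nu$. We implement the controlled product $\sigma_L\cdots\sigma_1$ on the target.

Give every party an *in-register* and an *out-register*, each of $r$ digits. The in-registers start in the state $N^{-r/2}\sum_c|c\rangle^{\otimes m}$, and the out-registers start at zero. Apply the following three unitaries.

- **Local layer $\mathsf L_1$.** The owner of $i$ adds column $i$ of $z$ to its own out-register, which is possible by (i). Party 1 applies $c_{L,1}\cdots c_{1,1}$ to the target, controlled on its in-register.
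- **Addition layer $\mathsf A$.** The owner of $i$ adds column $i$ of its out-register to the same column of every other out-register. The owner of $k$ subtracts row $k$ of its in-register from the same row of every other in-register. Now every party holds all of $z$, and row $k$ of $c$ survives only with its owner.
- **Local layer $\mathsf L_2$.** The owner of $k$ recomputes row $k$ of $c$ by (ii) and subtracts it from its in-register. Party 1 applies $z_{L,L}\cdots z_{L,1}$ to the target, controlled on its out-register.

Fix a basis value of the controls and a target vector $\tau$. The controls are unchanged, and the in-registers end at zero. Since $c\mapsto z$ is a bijection, the out-registers and the target end in the state

$$
N^{-r/2}\sum_{z\in X^r}|z\rangle^{\otimes m}\otimes\widetilde\sigma_z\tau,\qquad\|\widetilde\sigma_z-\sigma_L\cdots\sigma_1\|\le\eta .
$$

Different control values and different $z$ give orthogonal terms. So on any unit input of the controls and the target, $\mathsf L_2\mathsf A\mathsf L_1$ applies the controlled product and moves the GHZ state to the out-registers, with error at most $\eta$.

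In $\mathsf A$, no digit is both a source and a destination of an addition. Let $\mathsf F$ be the product of the Fourier transforms on all destination digits. Then $\mathsf F\mathsf A\mathsf F^\dagger$ is a controlled-phase layer $Z_\mu$. It depends only on $N$ and on the list of owners.

#### 4. Reduction of an arbitrary unitary to a controlled product

We use a coherent form of teleportation through a GHZ state [19]. Label the basis of $\mathbb C^n$ by $\mathbb Z_n$ and that of $\mathbb C^\nu$ by $\mathbb Z_n^m$. Party $j$ holds an input digit $x_j$ and its share $t$ of $\mathrm{GHZ}_\nu$. It applies the isometry

$$
\Lambda_j:\ |x_j\rangle|t\rangle\mapsto\nu^{-1/2}\sum_{b_j\in\mathbb Z_n^m}e^{2\pi i\,b_j\cdot t/n}\,|t_j-x_j,\,b_j\rangle .
$$

For $j=1$, the right side carries an additional factor $|t\rangle$, which is the target register. Write $g_j=(a_j,b_j)$ for the label that party $j$ now holds. Substituting $a=t-x$ gives

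$$
\Big(\bigotimes_j\Lambda_j\Big)(\psi\otimes\mathrm{GHZ}_\nu)=\nu^{-(m+1)/2}\sum_g|g\rangle\otimes P_g\psi,
\qquad P_g=\mathsf Z^{b_1}\cdots\mathsf Z^{b_m}\,\mathsf X_1^{a_1}\cdots\mathsf X_m^{a_m}.
\tag{S4}
$$

Here $\mathsf Z^b|t\rangle=e^{2\pi i\,b\cdot t/n}|t\rangle$, and $\mathsf X_j$ increments $t_j$.

Let each party also append a register $g_j'$ of the same size in uniform superposition. The operator $P_{g'}VP_g^\dagger$ is a product of $4m+1=L$ factors. Each factor is known to a single party, if we let party 1 own the factor $V$. Applying this controlled product has the effect

$$
\sum_{g,g'}|g,g'\rangle\otimes P_g\psi\ \longmapsto\ \sum_{g,g'}|g,g'\rangle\otimes P_{g'}V\psi .
$$

The right side is the state (S4) for $V\psi$, with the roles of $g$ and $g'$ exchanged.

Set $Q=\nu N^r$, so that $\mathrm{GHZ}_Q=\mathrm{GHZ}_\nu\otimes\mathrm{GHZ}_{N^r}$ and $\log Q$ obeys the stated bound. Let $B'$ be the product of the local isometries that apply $\Lambda_j$, append the uniform $g_j'$, place the second GHZ factor in the in-register, and append a zero out-register. Define $A'$ in the same way, with $g$ exchanged for $g'$ and the in-registers exchanged for the out-registers. By Section 3,

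$$
\mathsf L_2\mathsf A\mathsf L_1B'(\psi\otimes\mathrm{GHZ}_Q)\approx_\eta A'(V\psi\otimes\mathrm{GHZ}_Q).
$$

The proposition follows with $\bigotimes_jB_j=\mathsf F\mathsf L_1B'$ and $\bigotimes_jA_j=\mathsf F\mathsf L_2^\dagger A'$. The registers $g_j$, $g_j'$ and the target are embedded in additional digits on which $Z_\mu$ does not act. By (i) and (ii), only the owner of the factor $V$ ever uses it. $\square$

### C. Proof of Lemma 7

Number the digits $\alpha=1,\dots,S$, and let $I_j$ be the set of digits of party $j$. Put $s_\alpha=2S\alpha^2+\alpha$. For $\alpha\ne\beta$ we have $\alpha+\beta<2S$. So the sum $s_\alpha+s_\beta$ determines both $\alpha+\beta$ and $\alpha^2+\beta^2$, and hence the pair $\{\alpha,\beta\}$.

Let $b$ be a positive multiple of $N$. For $u\in[N]^S$ and $i<j$, define

$$
y_j(u)=\sum_{\alpha\in I_j}u_\alpha b^{s_\alpha},\qquad
\theta_{ij}=\frac1N\sum_{\alpha\in I_i,\ \beta\in I_j}\mu_{\alpha\beta}\,b^{-s_\alpha-s_\beta}.
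$$

The integer $y_j(u)$ determines the digits of party $j$. Expanding the product gives

$$
\theta_{ij}\,y_i(u)y_j(u)=\frac1N\sum_{\alpha,\alpha'\in I_i}\ \sum_{\beta,\beta'\in I_j}\mu_{\alpha\beta}\,u_{\alpha'}u_{\beta'}\,b^{\,s_{\alpha'}+s_{\beta'}-s_\alpha-s_\beta}.
$$

Terms with a positive exponent are integers. Terms with a negative exponent have modulus at most $N/b$. The exponent vanishes exactly when $(\alpha',\beta')=(\alpha,\beta)$. Hence, modulo $2\pi$, the number $2\pi\sum_{i<j}\theta_{ij}y_i(u)y_j(u)$ is within $2\pi S^4N/b$ of the phase that $Z_\mu$ gives to $|u\rangle$. Choose $b$ so that this is at most $\eta/2$.

Define $\Theta$ by $\boldsymbol q^{\mathsf T}\Theta\boldsymbol q=2\pi\sum_{i<j}\theta_{ij}q_iq_j$. Let $F_j$ send each basis state to a normalized bump function supported within $\kappa<1/2$ of $y_j(u)$. On the support of the product of these bumps, $\boldsymbol q^{\mathsf T}\Theta\boldsymbol q$ differs from its central value by at most $2\pi S^2\kappa(2y_{\max}+1)$, where $y_{\max}=\max_{j,u}y_j(u)$. Choose $\kappa$ so that this is at most $\eta/2$. Different $u$ give disjoint supports, so the pointwise bound on the phase is also an operator-norm bound. $\square$

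**Remark S1 (Three layers at singly exponential cost).** After the teleportation (S4), one addition layer can copy all the $g_j$ to party 1. Party 1 can then apply $P_gVP_g^\dagger$ to the target on its own. The argument for Theorem 2 therefore also approximates $U$ by

$$
\mathsf C^\dagger\,(W\otimes I^{\otimes(m-1)})\,\mathsf C ,
$$

where $\mathsf C$ is a one-layer circuit and $W$ is a single-mode gate. This version uses $Q=n^m$, $N=n$ and $S=O(m^2)$. The squeezing, $y_{\max}$ and $1/\kappa$ are then all at most $(mE'/\epsilon)^{\mathrm{poly}(m)}$.

## Supplemental Note II. Optimality and a fixed nonlinearity

Write $D(\xi)$ for the displacement operator. We use the fact that $D(\xi)\to0$ weakly as $|\xi|\to\infty$. It implies that $D(\xi)FD(\xi)^\dagger\to0$ strongly for every finite-rank operator $F$.

### A. Proof of Proposition 1

Let $U=I-2|0\rangle\langle0|$, and suppose that one-layer circuits $U_k$ converge to $U$ in $\|\cdot\|_\diamond^{mE}$. Take a unit vector $\phi$ of finite energy and a reference qubit. For small $t>0$, the state $\sqrt{1-t}\,|0\rangle|0\rangle+\sqrt t\,|\phi\rangle|1\rangle$ is an admissible input. Its off-diagonal block shows that

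$$
U_k|\phi\rangle\langle0|U_k^\dagger\to U|\phi\rangle\langle0|U^\dagger .
$$

After adjusting global phases, $U_k\to U$ strongly, and then also $U_k^\dagger\to U^\dagger$ strongly.

Write $U_k=G_1(\bigotimes_jW_j)G_0$. Choose unit vectors $\xi_k,\zeta_k\in\mathbb R^{2m}$ such that $G_1^\dagger D(\xi_k)G_1$ acts only on mode 1 and $G_0D(s\zeta_k)G_0^\dagger$ acts only on mode 2. Then $U_k^\dagger D(\xi_k)U_k$ commutes with $D(s\zeta_k)$ for all real $s$. Pass to a subsequence along which $\xi_k\to\xi$ and $\zeta_k\to\zeta$. In the limit, $U^\dagger D(\xi)U$ commutes with every $D(s\zeta)$.

We have $U^\dagger D(\xi)U=D(\xi)+F$ with $F$ of finite rank. There are arbitrarily large $s$ for which $D(s\zeta)$ commutes with $D(\xi)$. Along these values, $F=D(s\zeta)FD(s\zeta)^\dagger\to0$, so $F=0$. Thus $D(\xi)$ commutes with the vacuum projector. This is false for $\xi\ne0$. $\square$

### B. Proof of Corollary 3

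The single-mode unitary group is a Polish group in the strong operator topology. The unitaries that differ from $I$ by a finite-rank operator are dense in it. For a nonempty open set $\mathcal O$, consider the open set

$$
\mathcal S_{\mathcal O}=\{W:\ D(\xi)^\dagger WD(\xi)\in\mathcal O\text{ for some }\xi\}.
$$

To show that it is dense, take any unitaries $W_0$ and $W_1\in\mathcal O$ that differ from $I$ by finite rank, and put $W_\xi=D(\xi)W_1D(\xi)^\dagger W_0$. As $|\xi|\to\infty$,

$$
W_\xi\to W_0,\qquad D(\xi)^\dagger W_\xi D(\xi)=W_1\,D(\xi)^\dagger W_0D(\xi)\to W_1 .
$$

So $W_0$ lies in the closure of $\mathcal S_{\mathcal O}$.

By Baire's theorem, the intersection of the sets $\mathcal S_{\mathcal O}$ over a countable base is a dense $G_\delta$. For any $W_\star$ in it, the conjugates $D(\xi)^\dagger W_\star D(\xi)$ are strongly dense. Approximate each of the $2m$ gates in Eq. (1) by such a conjugate, and absorb the displacements into the three Gaussian layers. The resulting circuits converge strongly to $\widetilde U$. Strong convergence implies convergence in $\|\cdot\|_\diamond^{mE}$, because admissible inputs are uniformly close to a finite photon-number cutoff. $\square$

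## Supplemental Note III. Query complexity of two-layer circuits

### A. Proof of Lemma 8

Consider the set of phase-space points

$$
\mathcal X=\{(12a,12b):a,b=0,1,2,\dots\}\cup\{-Ru_k:1\le k\le K\}.
$$

Any two of its points are at distance at least 12. Enumerate them as $x_0,x_1,\dots$ in order of nondecreasing norm, and put $w_n=(1+|x_n|)^2$. Counting lattice points shows that $w_n/(n+\frac12)$ lies between two positive absolute constants. The $K$ extra points do not affect this, since they have norm $12K^2$. Thus the operator $w=\sum_nw_n|n\rangle\langle n|$, which is diagonal in the Fock basis, satisfies $\|w\psi\|\asymp\|H\psi\|$.

Define $\Sigma|n\rangle=|x_n\rangle$ and $\Gamma=\Sigma^\dagger\Sigma$. Recall that $|\langle x|y\rangle|=e^{-|x-y|^2/4}$. At most $(2l+3)^2$ points of $\mathcal X$ lie within distance $12(l+1)$ of a given point. So for every $x\in\mathcal X$,

$$
\sum_{y\in\mathcal X,\ y\ne x}(1+|x-y|)^2\,|\langle x|y\rangle|\le\sum_{l\ge1}(2l+3)^2(12l+13)^2e^{-36l^2}<\frac12 .
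\tag{S5}
$$

Since $w_n/w_{n'}\le(1+|x_n-x_{n'}|)^2$, Schur's test gives $\|\Gamma-I\|\le\frac12$ and $\|w(\Gamma-I)w^{-1}\|\le\frac12$. The binomial series then gives

$$
\|\Gamma^{-1/2}\|\le\sqrt2,\qquad\|w\,\Gamma^{\pm1/2}w^{-1}\|\le\sqrt2 .
\tag{S6}
$$

We take the isometry $J=\Sigma\,\Gamma^{-1/2}$. The estimates below are made for finitely supported vectors and extend by closedness.

*(a)* Normal ordering gives $H^2=a^{\dagger2}a^2+2a^\dagger a+\frac14$, so

$$
|\langle x_n|H^2|x_{n'}\rangle|\le w_nw_{n'}\,|\langle x_n|x_{n'}\rangle| .
$$

By Eq. (S5), $\|H\Sigma v\|^2\le\frac32\|wv\|^2$. Together with Eq. (S6), this shows that $J$ is tame with an absolute constant.

*(b)* Write $\ell_k(x)=u_k\cdot x+R$. Normal ordering gives

$$
|\langle x|e^{-\ell_k}|y\rangle|=e^{1/4}\,e^{-[\ell_k(x)+\ell_k(y)]/2}\,|\langle x|y\rangle| .
$$

At a lattice point, $\ell_k(x)\ge R$. At the point $x=-Ru_l$, the inequality $1-\cos t\ge2t^2/\pi^2$ gives

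$$
\ell_k(x)=R\Big(1-\cos\frac{\pi(k-l)}{2K}\Big)\ge6(k-l)^2 .
$$

In both cases $\sum_ke^{-\ell_k(x)}\le2$. By Cauchy–Schwarz, the matrix entries of $\sum_k\Sigma^\dagger e^{-\ell_k}\Sigma$ are bounded by $2e^{1/4}|\langle x|y\rangle|$. By Eq. (S5), its norm is at most $3e^{1/4}$. Conjugating by $\Gamma^{-1/2}$ gives the bound $6e^{1/4}<8$.

*(c)* We have $|x_n\rangle=J\,\Gamma^{1/2}|n\rangle$ and $\|w\Gamma^{1/2}|n\rangle\|\le\sqrt2\,w_n$. For the points in question, $w_n\le(1+R)^2=O(K^4)$.

*(d)* The coefficients of $\Sigma^\dagger|n\rangle$ decay like a Gaussian in $|x|$. So $J^\dagger|n\rangle\in\operatorname{dom}H$ by Eq. (S6), and $(I-JJ^\dagger)|n\rangle\in\operatorname{dom}H$ by (a). Gram–Schmidt applied to these vectors gives a basis of the complement. If that basis were finite, the range of $J$ would contain a unit vector in the infinite-dimensional spectral subspace $\ell_1<-3$. This would contradict (b). $\square$

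### B. Proof of Theorem 4

Set $K=\lfloor(E/C_1)^{1/4}\rfloor$, and take $J$ from Lemma 8. We construct a random circuit of the form (2) that acts almost like $J^{\otimes m}$ on any fixed input. We then apply the hybrid method of Ref. [20]. Hardness of learning by reduction from unstructured search appears for logarithmic-depth qubit circuits in Ref. [21].

#### 1. The first layer

We make $J$ unitary by changing it on a sparse random set of Fock states. Let $\zeta_1,\zeta_2,\dots$ be the basis from Lemma 8(d). Take integers with $N_1\ge K^m$ and $N_{k+1}\ge2N_k$. Draw each $n_k$ independently and uniformly from the integers in $[N_k,2N_k)$. Define

$$
W|n\rangle=J|n\rangle\quad(n\notin\{n_1,n_2,\dots\}),\qquad
W|n_{2l-1}\rangle=\zeta_l,\qquad W|n_{2l}\rangle=J|n_l\rangle .
$$

The images form an orthonormal basis, so $W$ is unitary.

We have $\|HW|n_{2l}\rangle\|\le2C_1N_l$, and each $\|H\zeta_l\|$ is finite. So the $N_k$ can be chosen recursively to satisfy $\|HW|n_k\rangle\|\le2^{-k}N_k$ for every outcome of the draws. Then

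$$
\|HW\psi\|\le C_1\|H\psi\|+\sum_k2^{-k}N_k|\langle n_k|\psi\rangle|\le(C_1+1)\|H\psi\| .
$$

The operators $W^{\otimes m}$ and $J^{\otimes m}$ agree on a Fock state unless one of its $m$ occupation numbers was drawn. For a fixed Fock state, this has probability at most $m/N_1$. Hence, for every fixed unit vector $\Psi$, with any reference system,

$$
\mathbb E\,\|(W^{\otimes m}-J^{\otimes m})\Psi\|^2\le4mK^{-m}.
\tag{S7}
$$

#### 2. The additional gate

Fix a smooth real function $f$ that equals $\pi$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Independently of $W$, draw $s$ uniformly from $\{1,\dots,K\}^m$. Put

$$
Y_s=\frac1{\sqrt m}\sum_{j=1}^m\ell_{s_j}^{(j)},\qquad V_s=e^{if(Y_s)},
$$

where the superscript indicates the mode. The operator $Y_s-R\sqrt m$ is a normalized quadrature, so it equals $U_O^\dagger q_1U_O$ for a passive $U_O$. Thus $V_s=U_O^\dagger(V\otimes I)U_O$ with $V=e^{if(q+R\sqrt m)}$. The identity

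$$
V^\dagger HV=H+f'p+\tfrac12\big(f'^2-if''\big)
$$

shows that $V$ is tame with an absolute constant. With $\omega=(s,W)$, the circuit $U_\omega=V_sW^{\otimes m}$ therefore has the form (2).

For all real $t$ we have $|e^{if(t)}-1|^2\le4e^{\sqrt m(4-t)}$. The average of $e^{-\sqrt mY_s}$ over $s$ factorizes across the modes, so Lemma 8(b) gives

$$
\mathbb E\,\|(V_s-I)J^{\otimes m}\Psi\|^2\le4e^{4\sqrt m}\,\Big\|\frac1K\sum_kJ^\dagger e^{-\ell_k}J\Big\|^m\le4e^{4\sqrt m}\Big(\frac8K\Big)^m .
$$

Combining this with Eq. (S7), we obtain for every fixed unit vector $\Psi$

$$
\mathbb E\,\|(U_\omega-J^{\otimes m})\Psi\|\le\beta:=2\sqrt m\,K^{-m/2}+2e^{2\sqrt m}\Big(\frac8K\Big)^{m/2}\le\Big(\frac{C_2}K\Big)^{m/2},
\tag{S8}
$$

where $C_2$ is an absolute constant. Choose $E_0$ so that $K\ge2$ and $\beta\le1/180$ for all $E\ge E_0$ and all $m$.

#### 3. Independent circuits are far apart

Let $\phi_0$ be the preimage of the vacuum under $J^{\otimes m}$, and let $\phi_s$ be the preimage of $\bigotimes_j|{-Ru_{s_j}}\rangle$. With a reference qubit, define the orthogonal states

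$$
\Phi_s^\pm=\frac{\phi_0\otimes|0\rangle\pm\phi_s\otimes|1\rangle}{\sqrt2}.
$$

By Lemma 8(c), their energy is at most $mC_1K^4\le mE$.

In the state $J^{\otimes m}\phi_s$, the observable $Y_s$ is Gaussian with mean $0$ and variance $1/2$. In the vacuum it has mean $R\sqrt m\ge48$ and the same variance. Therefore

$$
\|V_sJ^{\otimes m}\Phi_s^+-J^{\otimes m}\Phi_s^-\|\le2e^{-9/2}<0.03 .
$$

Let $\omega'$ be an independent copy of $\omega$. The state $\Phi_s^+$ is independent of both $W$ and $\omega'$. By Eqs. (S7) and (S8), the quantity

$$
\|(W^{\otimes m}-J^{\otimes m})\Phi_s^+\|+\|(U_{\omega'}-J^{\otimes m})\Phi_s^+\|
$$

has mean at most $2\beta$. So it is at most $0.1$, except with probability $20\beta$. In that case $U_\omega\Phi_s^+$ and $U_{\omega'}\Phi_s^+$ have overlap at most $0.13$, and the trace norm of the difference of these states exceeds $1$. Hence

$$
\Pr\big[\|\mathcal U_\omega-\mathcal U_{\omega'}\|_\diamond^{mE}\le1\big]\le20\beta\le\frac19 .
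\tag{S9}
$$

#### 4. The hybrid argument

Purify the protocol, and consider the reference run in which every query is answered by the isometry $J^{\otimes m}$. Let $\Psi_t$ be its state just before query $t$. These states do not depend on $\omega$.

Replace the queries by $U_\omega$ one at a time, starting from the last. The final states of the real run and the reference run then differ by at most $\sum_t\|(U_\omega-J^{\otimes m})\Psi_t\|$. By Eq. (S8), the mean of this sum is at most $M\beta$. For a controlled query, the same bound applies to the component in which the control is on.

Consequently, the output of the reference run lies within $1/2$ of $\mathcal U_\omega$ with probability $p\ge2/3-M\beta$. That output is independent of $\omega$. By Jensen's inequality, it lies within $1/2$ of both $\mathcal U_\omega$ and $\mathcal U_{\omega'}$ with probability at least $p^2$. Equation (S9) then forces $p\le1/3$. Therefore

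$$
M\ge\frac1{3\beta}\ge\frac13\Big(\frac K{C_2}\Big)^{m/2}\ge(cE)^{m/8}
$$

for an absolute constant $c>0$. $\square$
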